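# The Price of the Sign: Minimax Rates for Scale-Free Learners in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does ADAM sometimes generalize worse than SGD? Balles and Hennig (2018) suspected that the cause is its use of the sign, which discards the gradient's magnitude, and not its element-wise adaptivity. We prove a worst-case form of this claim for stochastic convex optimization.

We study all *scale-free* learners, meaning those whose output is unchanged when each gradient coordinate is multiplied by a positive constant. They include sign descent and, for $\varepsilon=0$, ADAM and ADAMW, with any schedule and any number of passes. With $n$ examples in dimension $d$, a minimizer in the unit ball and gradients with $p$-th moment at most one, $p\in[2,\infty]$, their minimax excess risk is
$$\min\Big\{1,\ (d/n)^{1-1/p}+\sqrt{\log(ed)/n}\Big\}$$
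up to universal constants. For $p=2$ they therefore need $d$ times as many examples as SGD. For $p=2$ we also determine the minimax risk relative to every bounded set of candidate solutions: it is governed by how well an axis-aligned box approximates that set. In contrast, the element-wise adaptive method M-SVAG, run with a growing averaging window, attains the optimal dimension-free rate $n^{-1/2}$ at its last iterate.

## 1 Introduction

A learning algorithm receives independent examples $z_1,\dots,z_n$ and tries to minimize the risk
$$\mathcal L(\theta)=\mathbf E_z[\ell(\theta;z)],\qquad\theta\in\mathbb R^d .$$
Throughout, a *problem* has nonnegative, convex, differentiable losses $\ell(\cdot;z)$ and a finite risk. For an exponent $p\in[2,\infty]$ we assume
$$\big(\mathbf E\|\nabla\ell(\theta;z)\|^p\big)^{1/p}\le G\quad\text{for all }\theta, \tag{1}$$
which for $p=\infty$ is an almost sure bound. The class $\mathcal P_p(G,D)$ contains the problems that satisfy (1) and whose risk has a global minimizer $\theta_*$ with $\|\theta_*\|\le D$.

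On this class, one pass of averaged SGD has expected excess risk at most $GD/\sqrt n$ in every dimension, and this order is optimal (Nemirovski and Yudin, 1983). ADAM (Kingma and Ba, 2015) can generalize worse than SGD (Wilson et al., 2017). We ask which part of its design is responsible, and how much that part costs.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathcal L_*=\mathcal L(\theta_*)$. Powers, quotients, absolute values, positive parts $(\cdot)_+$ and inequalities of vectors are element-wise, as is the product $\odot$. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

### 1.1 The Sign as an Invariance

Balles and Hennig (2018) write ADAM's update direction, without its offset $\varepsilon$, as
$$\frac{m_t}{\sqrt{v_t}}=\Big(1+\frac{v_t-m_t^2}{m_t^2}\Big)^{-1/2}\odot\operatorname{sign}(m_t),$$
where $m_t$ and $v_t$ are moving averages of the gradients and their squares. Only a sign and a relative variance enter. Neither changes if one coordinate of all gradients is multiplied by a positive constant. We take this invariance as the definition of discarding the magnitude.

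**Definition 1.** A *learner* is a measurable rule $\hat\theta=A(g_1,\dots,g_n;\omega)$, where $g_k=\nabla\ell(\cdot;z_k)$ is the entire gradient field of the $k$-th example and $\omega$ is an independent random seed. It is *scale-free* if
$$A(\Lambda g_1,\dots,\Lambda g_n;\omega)=A(g_1,\dots,g_n;\omega)$$
for every diagonal matrix $\Lambda$ with positive entries.

A learner may know $G$, $D$ and $p$. It may evaluate gradients anywhere and arbitrarily often, and it may combine information across coordinates.

By induction over the steps, sign descent with or without momentum is scale-free. So are ADAGRAD, RMSPROP and ADAM with $\varepsilon=0$ and the convention $0/0=0$. This remains true with any prescribed hyperparameter schedules, batch sizes and number of passes. It also remains true with random initialization, projections, iterate averaging and decoupled weight decay.

The definition excludes methods that use the magnitude in some other way, such as a large $\varepsilon$, clipping of the global gradient norm, or an $L_2$ penalty added to the gradient.

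### 1.2 Overview

Section 2 determines the minimax risk of scale-free learners on $\mathcal P_p(G,D)$. It also shows that the polynomial loss in the dimension survives hyperparameter selection by the true risk. Section 3 replaces the ball by an arbitrary bounded set and, for $p=2$, characterizes when the invariance is harmless. Section 4 shows that variance adaptation without the sign costs only a constant factor. The proofs are in the supplementary material, §A.

For a small target excess risk $\zeta GD$, the resulting orders of sample complexity are as follows.

| Method | $p=2$ | $p=\infty$ |
|---|---|---|
| SGD (known) | $\zeta^{-2}$ | $\zeta^{-2}$ |
| M-SVAG, growing window | $\zeta^{-2}$ | $\zeta^{-2}$ |
| Best scale-free learner | $d\,\zeta^{-2}$ | $d\,\zeta^{-1}+\log(ed)\,\zeta^{-2}$ |

### 1.3 Related Work

Wilson et al. (2017) construct a least-squares problem on which full-batch ADAGRAD, RMSPROP and ADAM generalize badly. Balles and Hennig (2018) extend it to sign descent. They observe that the construction does not apply to M-SVAG, but give no generalization guarantee for that method. Later analyses, such as those of Zou et al. (2023) and Xie and Li (2024), also concern specific update rules.

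Dimension-dependent sample complexity is known for empirical risk minimizers (Feldman, 2016; Burla and Livni, 2026). Levy and Duchi (2019) identify geometries in which diagonal preconditioning is optimal. Their preconditioners need not be scale-free.

Scale-freeness comes from online learning (Cesa-Bianchi et al., 2007; Orabona and Pál, 2018). Zhuang et al. (2022) propose its element-wise form as an explanation for the success of ADAMW. We determine its statistical cost. Invariance to rescaling the *features* of a linear model (Kotłowski, 2017; Kempka et al., 2019) is a different requirement, under which the weights are rescaled too.

The closest lower bounds are those of Carmon and Hinder (2024); see also Attia and Koren (2024) and Khaled and Jin (2024). In one dimension, Carmon and Hinder prove a logarithmic price for not knowing $D$ and a polynomial price for knowing neither $D$ nor $G$. We borrow their two devices, an asymmetric test and a loss hidden in a rare event. In our setting $G$ and $D$ are known, and the price arises from the invariance and the dimension. Our testing step is a constrained risk argument in the manner of Brown and Low (1996).

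Algorithm 1 combines the second-order potential and restarts of Cesa-Bianchi et al. (2007) with coordinate-wise, comparator-adaptive online learning (Cutkosky and Orabona, 2018). Its threshold parallels that of Donoho and Johnstone (1994). Growing momentum is known to give optimal last-iterate rates for heavy-ball methods (Tao et al., 2021). Non-quadratic kinetic energies, which we use to analyze M-SVAG, appear in Maddison et al. (2018).

### 1.4 Two Standard Facts

Suppose that $\theta_t$ depends only on $z_1,\dots,z_{t-1}$, and let $g_t=\nabla\ell(\theta_t;z_t)$. By convexity, the average $\bar\theta$ of $\theta_1,\dots,\theta_n$ satisfies, for each fixed $u$,
$$\mathbf E[\mathcal L(\bar\theta)]-\mathcal L(u)\le\frac1n\,\mathbf E\sum_{t=1}^n\langle g_t,\theta_t-u\rangle. \tag{2}$$

Next, consider projected gradient descent on a closed convex set of diameter $w$, with step sizes $w\,(2\sum_{s\le t}\|g_s\|^2)^{-1/2}$ and no step while this sum is zero. For every $u$ in the set,
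$$\sum_{t=1}^n\langle g_t,\theta_t-u\rangle\le w\Big(2\sum_{t=1}^n\|g_t\|^2\Big)^{1/2} \tag{3}$$
(McMahan and Streeter, 2010; Duchi et al., 2011). Running this method separately on each side of a box gives ADAGRAD on that box, which is scale-free.

## 2 What Does the Sign Cost?

### 2.1 The Minimax Rate

**Theorem 1.** *For all $n,d\ge1$ and $p\in[2,\infty]$,*
$$\inf_{A\ \text{scale-free}}\ \sup_{\mathcal P_p(G,D)}\mathbf E[\mathcal L(\hat\theta)-\mathcal L_*]\ \asymp\ GD\,\min\Big\{1,\ \Big(\frac dn\Big)^{1-1/p}+\sqrt{\frac{\log(ed)}n}\Big\}.$$
*The constants do not depend on $p$.* (Proof in §A.1–A.3)

The first term has a simple source. Suppose that the training data pull many weights towards the same value, one strongly and the others very weakly. A scale-free learner cannot tell which pull is the strong one. If it moves few weights, it probably misses the important one. If it moves many, it pays on rare examples that were absent from the training set. SGD avoids this dilemma because it moves each weight in proportion to its pull.

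The second term does not need rare examples. Among $d$ coordinates of pure noise, some look like signal by chance, and the learner cannot dismiss them for being small.

### 2.2 An Optimal Scale-Free Method

The upper bound is attained by Algorithm 1, or by $\hat\theta=0$ when the minimum in Theorem 1 equals one. Algorithm 1 makes one pass and needs neither $G$ nor $p$.

> **Algorithm 1** (thresholded sign method)
>
> Each coordinate keeps its own scalars $b,S,V$, all initially zero. For $t=1,\dots,n$:
>
> 1. Set this coordinate of $\theta_t$ to $-D\sinh(S)/(\cosh(S)+d\,e^V)$.
> 2. Let $g$ be this coordinate of $\nabla\ell(\theta_t;z_t)$.
> 3. If $|g|>b$, set $(b,S,V)\leftarrow(2|g|,0,0)$.
> 4. Otherwise, if $b>0$, put $r=g/(2b)$ and update $S\leftarrow S+r$, $V\leftarrow V+r^2$. If now $V\ge\log(ed)$, set $(b,S,V)\leftarrow(2b,0,0)$.
>
> Return the average of $\theta_1,\dots,\theta_n$.

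Each weight is $-D\operatorname{sign}(S)$ times a factor in $[0,1)$. This factor reaches $1/2$ only if $V/S^2\le1/(4\log 2d)$, and $V/S^2$ is an estimate of the relative variance of $S$. The optimal method thus uses ADAM's two ingredients, with a dimension-dependent threshold on the relative variance.

### 2.3 Hyperparameter Tuning

Selecting a step size or a stopping time by validation loss is not a scale-free operation. The next result shows that selection among $K$ candidates, even by the true risk, leaves the polynomial term intact up to a logarithm of $K$.

**Theorem 2.** *Let $p\in[2,\infty]$, $K\ge1$, $k=\lceil16\log(4K)\rceil$ and $d\ge128k$. For any $K$ scale-free learners run on the same $n$ examples, there is a problem in $\mathcal P_p(G,D)$ on which, with probability at least $2/3$, all $K$ outputs have excess risk at least*
$$2^{-19}\,GD\,\min\Big\{1,\Big(\frac{\lfloor d/k\rfloor}{n}\Big)^{1-1/p}\Big\}.$$
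(Proof in §A.1)

The $K$ learners can be all checkpoints of all runs in a grid search.

### 2.4 Layer-Wise Normalization

Some optimizers discard only one magnitude per layer. Partition the coordinates into $k$ nonempty blocks. Call a learner *block-scale-free* if Definition 1 holds for those $\Lambda$ that are constant on each block.

**Corollary 1.** *For block-scale-free learners, Theorem 1 holds with $d$ replaced by $k$.* (Proof in §A.3)

The price therefore depends on the number of magnitudes that are discarded, whatever the number of parameters.

## 3 When Is the Sign Harmless?

Balles and Hennig (2018) argue that sign-based methods optimize well when the Hessian is nearly axis-aligned. For generalization, there is a counterpart in the geometry of the candidate solutions.

Let $\Theta\subset\mathbb R^d$ be any nonempty bounded set, known to the learner. Define
$$\mathcal R_n(\Theta)=\inf_{A\ \text{scale-free}}\ \sup\ \mathbf E\Big[\big(\mathcal L(\hat\theta)-\inf_\Theta\mathcal L\big)_+\Big],$$
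where the supremum is over all problems satisfying (1) with $p=2$. Neither the output nor a global minimizer has to lie in $\Theta$. This is the reason for the positive part.

Without the invariance, projected SGD on the closed convex hull of $\Theta$ has expected excess risk at most $G\operatorname{diam}(\Theta)/\sqrt n$. With it, the relevant quantity is
$$\Phi_n(\Theta)=\inf_B\Big\{\sup_{\theta\in\Theta}\operatorname{dist}(\theta,B)+\frac{\operatorname{diam}B}{\sqrt n}\Big\},$$
where $B$ ranges over compact axis-aligned boxes, possibly degenerate.

**Theorem 3.** *For every nonempty bounded $\Theta$ and every $n\ge1$,*
$$\tfrac1{320}\,G\,\Phi_n(\Theta)\le\mathcal R_n(\Theta)\le\sqrt2\,G\,\Phi_n(\Theta).$$
*The upper bound is obtained from ADAGRAD on a box.* (Proof in §A.4)

Up to a constant, then, the best a scale-free learner can do with prior knowledge is to replace it by a box. The invariance preserves the SGD guarantee exactly when $\Phi_n(\Theta)=O(\operatorname{diam}(\Theta)/\sqrt n)$. Two consequences stand out.

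**Sparsity does not help.** Suppose that $\Theta$ lies in the unit ball and contains $0$ and the standard basis vectors. A box within distance $1/4$ of all these points has all sides of length at least $1/2$. Comparing with the boxes $\{0\}$ and $[-1,1]^d$ gives
$$\Phi_n(\Theta)\asymp\min\{1,\sqrt{d/n}\}.$$
Competing with $d+1$ known points is as hard as competing with the whole ball.

**A rotation can cost a factor $d$.** The cube $[-d^{-1/2},d^{-1/2}]^d$ has $\Phi_n\le2/\sqrt n$. If $d$ is a power of two, the image of this cube under a normalized Hadamard matrix lies in the unit ball and contains $0$ and the basis vectors. The sample complexity of scale-free learners thus grows by a factor of order $d$. The guarantee for SGD is unchanged.

## 4 Variance Adaptation without the Sign

It remains to check that element-wise adaptivity does not itself incur such a cost. M-SVAG applies estimated variance adaptation factors to $m_t$ instead of its sign. Starting from $\theta_1=m_0=v_0=0$ and $\rho_0=0$, with $g_t=\nabla\ell(\theta_t;z_t)$, it computes
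$$m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad v_t=\beta_tv_{t-1}+(1-\beta_t)g_t^2,\qquad\rho_t=\beta_t^2\rho_{t-1}+(1-\beta_t)^2,$$
$$w_t=\frac{\rho_t}{1-\rho_t}\,(v_t-m_t^2),\qquad\gamma_t=\frac{m_t^2}{m_t^2+w_t},\qquad\theta_{t+1}=\theta_t-\alpha\,\gamma_t\odot m_t. \tag{4}$$
Here $w_t$ estimates the variance of $m_t$, and the conventions are $w_1=0$ and $0/0=0$.

The bias-corrected exponential averages of Balles and Hennig (2018) correspond to $\beta_t=\beta(1-\beta^{t-1})/(1-\beta^t)$. We change only this schedule, letting the averaging window grow in proportion to $t$.

**Theorem 4.** *Run (4) with $\beta_t=(t-1)/(t+7)$ and the constant step size $\alpha=D/(10G\sqrt n)$. On every problem in $\mathcal P_2(G,D)$, in every dimension,*
$$\mathbf E[\mathcal L(\theta_n)-\mathcal L_*]\le\frac{13\,GD}{\sqrt n}.$$
(Proof in §A.5)

The convergence theorem of Balles and Hennig assumes exact adaptation factors, smoothness and strong convexity. Theorem 4 uses the estimated factors, which are biased and correlated with $m_t$. It needs neither Lipschitz gradients nor strong convexity.

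If we replace $\gamma_t\odot m_t$ in (4) by $\gamma_t\odot\operatorname{sign}(m_t)$, the method becomes scale-free. By Theorem 1, this one change multiplies its worst-case sample complexity on $\mathcal P_2(G,D)$ by a factor of order at least $d$, whatever schedules are then chosen.

## 5 Conclusion

In worst-case convex learning, the two components of ADAM have very different costs. Variance adaptation is compatible with the optimal dimension-free rate. Discarding the magnitude forces a sample complexity at least linear in the dimension, and no scale-free modification removes this dependence.

These are minimax statements. Our hard losses are sums of one-dimensional functions, and we do not claim that a given neural network or linear classifier exhibits the full gap. We also leave open the optimal rate of M-SVAG with constant $\beta$, and an analogue of Theorem 3 for $p>2$.

---

# Supplementary Material

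## A Mathematical Details

Rescaling the loss and the parameters lets us assume $G=D=1$. We use two nonnegative convex $C^1$ functions, both with derivative bounded by one in absolute value:
$$h(u)=\begin{cases}u^2/2,&|u|\le1,\\|u|-1/2,&|u|>1,\end{cases}\qquad\varphi(u)=\begin{cases}0,&u<-1,\\(u+1)^2/2,&-1\le u<0,\\u+1/2,&u\ge0.\end{cases}$$
Note that $\varphi(u)\ge u+1/2$ for all $u$.

### A.1 The Polynomial Lower Bound

*Proof of Theorem 2.* Put
$$N=128n,\qquad q=\min\{\lfloor d/k\rfloor,N\},\qquad M=(N/q)^{1/p},\qquad w=M/N.$$
Then $q\ge128$ and $\Delta:=wq=(q/N)^{1-1/p}\le1$.

**The problems.** Arrange $kq$ coordinates in $k$ rows of length $q$, and write $x_{a,j}=2\sqrt k\,\theta_{a,j}$. The losses do not depend on the other coordinates. In each row $a$, choose an index $J_a\in\{1,\dots,q\}$. Set $c_{a,J_a}=1$, and $c_{a,j}=w/q$ for $j\ne J_a$.

An example $z$ takes each value in $\{1,\dots,q\}$ with probability $1/N$, and is $0$ otherwise. Its loss is
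$$\ell(\theta;z)=\frac1{8k}\sum_{a=1}^k\sum_{j=1}^q\Big[c_{a,j}\,h(x_{a,j}-1)+M\,\mathbf 1\{z=j\}\,h(x_{a,j})\Big].$$
Each row of $c$ has norm at most $\sqrt2$, so
$$\|\nabla\ell(\theta;z)\|\le\tfrac14\big(\sqrt2+M\mathbf 1\{z\ne0\}\big).$$
The variable $M\mathbf 1\{z\ne0\}$ has $L^p$ norm one, and (1) follows.

The risk is $\frac1{8k}\sum_af_a$, where
$$f_a=\sum_j\big[c_{a,j}\,h(x_{a,j}-1)+w\,h(x_{a,j})\big].$$
It is minimized at $x_{a,j}=c_{a,j}/(c_{a,j}+w)$. Each row of this point has squared norm at most $1+1/q$, so $\|\theta_*\|\le1$. Evaluating $f_a$ at the $J_a$-th basis vector gives
$$\min f_a\le w\le\Delta/128. \tag{5}$$

**What the learners can see.** Draw the $J_a$ independently and uniformly. Let $U\subset\{1,\dots,q\}$ be the set of values absent from the sample, and call row $a$ *hidden* if $J_a\in U$. A given value appears in the sample with probability at most $n/N=1/128$. Two applications of Markov's inequality show that, with probability at least $31/32$, we have $|U|\ge q/2$ and the number $k'$ of hidden rows is at least $k/2$.

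On this event, condition on the sample, the seeds, the set of hidden rows, and the indices $J_a$ of the other rows. The indices of the hidden rows are then independent and uniform on $U$.

For $j\in U$, coordinate $(a,j)$ of every training gradient equals $c_{a,j}h'(x_{a,j}-1)/(4\sqrt k)$. Changing the hidden indices within $U$ therefore multiplies all gradient fields by one positive diagonal matrix. Hence all $K$ outputs are fixed under our conditioning.

**Every output fails on many rows.** Fix one output $x$ and a hidden row $a$. There are two cases.

- If at least $q/4$ entries of the row are at least $1/2$, then $f_a\ge(q/4)\,w/8=\Delta/32$.
- Otherwise, fewer than $|U|/2$ entries are at least $1/2$. With probability at least $1/2$ we then have $x_{a,J_a}<1/2$, and so $f_a\ge1/8\ge\Delta/32$.

By (5), each hidden row satisfies $f_a-\min f_a\ge\Delta/64$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality, the probability that fewer than $k'/4$ hidden rows do so is at most
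$$e^{-k'/8}\le e^{-k/16}\le\frac1{4K}.$$
Now take a union bound over the outputs. With overall probability at least $\frac{31}{32}\cdot\frac34>\frac23$, every output has excess risk at least
$$\frac1{8k}\cdot\frac k8\cdot\frac\Delta{64}=2^{-12}\Delta\ge2^{-19}\min\big\{1,(\lfloor d/k\rfloor/n)^{1-1/p}\big\}.$$
This probability is an average over $J$, so some fixed $J$ achieves it. ∎

### A.2 The Logarithmic Lower Bound

**Lemma 1.** *Let $\tau=\min\{1,\sqrt{\log(ed)/(2n)}\}$. Every scale-free learner has expected excess risk at least $\tau/128$ on some problem in $\mathcal P_\infty(1,1)$.*

*Proof.* Let $s$ be zero or a standard basis vector. Let $z\in\{\pm1\}^d$ have independent coordinates with $\mathbf E[z]=\tau s$. For $c>0$ with $\|c\|\le1/2$, put
$$\ell(\theta;z)=\sum_ic_i\big[\tau h(\theta_i)+\varphi(1-z_i\theta_i)\big].$$
The gradient has norm at most $2\|c\|\le1$.

The $i$-th summand of the risk is convex and $C^1$. On $[-1,1]$ it equals $c_i\tau(\theta_i-s_i)^2/2$ plus a constant. Thus $s$ is a global minimizer, and each coordinate with $\mathbf 1\{\theta_i\ge1/2\}\ne s_i$ contributes at least $c_i\tau/8$ to the excess risk.

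We use $d+1$ problems.

- Problem $0$ has $s=0$ and all $c_i=1/(2\sqrt d)$.
- Problem $j\ge1$ has $s$ equal to the $j$-th basis vector, $c_j=1/4$, and $c_i=1/(4\sqrt d)$ for $i\ne j$.

By scale-freeness, $A_j=\{\hat\theta_j\ge1/2\}$ is the same event, in terms of $(z_1,\dots,z_n,\omega)$, in all these problems. Let $\mathbf P_j$ denote probability under problem $j$.

If $\mathbf P_j(A_j)\le1/2$ for some $j\ge1$, then problem $j$ has expected excess risk at least $\tau/64$.

Otherwise, we apply Cauchy–Schwarz with the likelihood ratio $\prod_{t=1}^n(1+\tau z_{t,j})$. For every $j\ge1$ this gives
$$\tfrac14\le\mathbf P_j(A_j)^2\le(1+\tau^2)^n\,\mathbf P_0(A_j)\le\sqrt{ed}\;\mathbf P_0(A_j).$$
The expected excess risk of problem $0$ is then at least
$$d\cdot\frac1{4\sqrt{ed}}\cdot\frac1{2\sqrt d}\cdot\frac\tau8\ge\frac\tau{128}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Since $\mathcal P_\infty\subset\mathcal P_p$, Lemma 1 gives a bound of order $\min\{1,\sqrt{\log(ed)/n}\}$.

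For $d\ge128\cdot23$, Theorem 2 with $K=1$, and hence $k=23$, gives a bound of order $\min\{1,(d/n)^{1-1/p}\}$. For smaller $d$, this quantity is at most $\sqrt{d/n}\le55/\sqrt n$ and is covered by Lemma 1. The larger of the two orders is at least half the claimed rate. ∎

### A.3 The Upper Bound

Write $\lambda=\log(ed)$, so that $1\le\lambda\le2\sqrt d$.

**Lemma 2.** *Feed any real sequence $g_1,\dots,g_n$ to one coordinate of Algorithm 1, and let $x_t$ be its iterates. Put $M=\max_t|g_t|$ and $Q=\sum_tg_t^2$. For every $|u|\le1$,*
$$\sum_tg_t(x_t-u)\le4M+\big(2M+\sqrt{Q/\lambda}\big)\big(4/d+9\lambda|u|\big).$$

*Proof.* Since $|x_t|\le1$, a round that triggers step 3 contributes at most $2|g_t|$. From one such round to the next, $|g_t|$ more than doubles. Together these rounds contribute at most $4M$. Any other round with $b=0$ has $g_t=0$.

Group the remaining rounds into epochs on which $b>0$ is constant. Within an epoch, consider the potential
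$$W=1+e^{-V}\cosh(S)/d .$$
The current iterate is $x=-e^{-V}\sinh(S)/(dW)$. Since $|r|\le1/2$, we have $e^{\pm r-r^2}\le1\pm r$. The value $W'$ after the update, and before any reset, therefore satisfies
$$W'\le W+re^{-V}\sinh(S)/d=W(1-xr).$$
It follows that $xr\le\log W-\log W'$.

At the start of an epoch, $\log W\le1/d$. At its end, $V\le\lambda+1/4$ and
$$\log W\ge\big(|S|-V-\log2d\big)_+\ge-uS-|u|\,(V+\log2d).$$
Summing over the epoch gives
$$\sum r(x-u)\le1/d+\tfrac94\lambda|u|,$$
and the epoch's contribution is $2b$ times this sum.

The values of $b$ at least double between epochs, so they add up to at most twice the final value $b_{\rm end}$. If the last change of $b$ came from step 3, then $b_{\rm end}\le2M$. If it came from step 4, then $\lambda\le V\le Q/b_{\rm end}^2$ at that time. In both cases $b_{\rm end}\le2M+\sqrt{Q/\lambda}$. ∎

*Proof of the upper bound in Theorem 1.* Multiplying a gradient coordinate by a positive constant multiplies its $b$ by that constant and leaves $S$ and $V$ unchanged. Thus Algorithm 1 is scale-free.

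Apply Lemma 2 in each coordinate with $u=\theta_{*,i}$, and now let $M$ denote the vector of the coordinate-wise maxima. The vector with entries $4/d+9\lambda|\theta_{*,i}|$ has norm at most $13\lambda$. Cauchy–Schwarz gives
$$\sum_t\langle g_t,\theta_t-\theta_*\rangle\le56\sqrt d\,\|M\|+13\Big(\lambda\sum_t\|g_t\|^2\Big)^{1/2}. \tag{6}$$

For each coordinate, pick one round in which its maximum is attained. These rounds form a set $I$ with $|I|\le d$. By Hölder's inequality,
$$\|M\|\le\Big(\sum_{t\in I}\|g_t\|^2\Big)^{1/2}\le d^{1/2-1/p}\Big(\sum_{t=1}^n\|g_t\|^p\Big)^{1/p},$$
with the usual reading for $p=\infty$. Assumption (1) and Jensen's inequality yield $\mathbf E\|M\|\le d^{1/2-1/p}n^{1/p}$. Combining this with (2) and (6),
$$\mathbf E[\mathcal L(\hat\theta)-\mathcal L_*]\le56\,(d/n)^{1-1/p}+13\sqrt{\lambda/n}.$$
Finally, $\mathcal L$ is $1$-Lipschitz, so the constant output $0$ has excess risk at most one. ∎

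*Proof of Corollary 1.* For the lower bound, embed a $k$-dimensional problem using one coordinate of each block. On such problems, a block-scale-free learner acts as a scale-free learner in dimension $k$.

For the upper bound we use the reduction of Cutkosky and Orabona (2018). In each block, play $x_ty_t$. The direction $y_t$ follows the method in (3) on the unit ball, using the block's gradients $g_t$. The scalar $x_t$ follows Algorithm 1, with $k$ in place of $d$, on the inputs $\langle g_t,y_t\rangle$. This learner is block-scale-free.

Write the corresponding block of $\theta_*$ as $ay$, with $a\ge0$ and $\|y\|=1$. Then
$$\langle g_t,x_ty_t-ay\rangle=\langle g_t,y_t\rangle(x_t-a)+a\langle g_t,y_t-y\rangle.$$
Sum this over rounds and blocks. The vector of the $k$ scalar inputs is no longer than the full gradient, so the first terms are bounded as in the preceding proof. By (3) and Cauchy–Schwarz, the second terms add at most $2\sqrt{2/n}$ to the expected excess risk. ∎

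### A.4 General Sets of Solutions

The lower bound rests on the following lemma. It turns any correlation between gradient magnitudes and good solutions into excess risk.

**Lemma 3.** *Let $(\theta,c)$ be a finitely supported random pair in $\Theta\times\mathbb R^d$. Suppose that $c$ takes values in one closed orthant, that $\|c\|\le1$, and that $\bar c=\mathbf E[c]$ satisfies $\|\bar c\|\le n^{-1/2}$. Then*
$$8\,\mathcal R_n(\Theta)\ge\mathbf E\langle c-\bar c,\theta\rangle.$$

*Proof.* We may assume that the right-hand side is positive. Reflecting coordinates preserves the class of scale-free learners, so we may also assume $c\ge0$.

Let $\nu=1/(2n)$, $\delta>0$ and $R\ge\sup_{\theta\in\Theta}\|\theta\|_\infty$. The problem indexed by $c$ has two types of example, with losses
$$\ell_{\rm common}(x)=\frac12\sum_i(c_i+\delta)\,\varphi(R-x_i),\qquad\ell_{\rm rare}(x)=\frac{1-\nu}{2\nu}\sum_i(\bar c_i+\delta)\,\varphi(R+x_i).$$
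The rare type has probability $\nu$. The second moment of the gradient is at most
$$\tfrac14\|c+\delta\mathbf 1\|^2+\tfrac n2\|\bar c+\delta\mathbf 1\|^2.$$
This is at most $3/4$ at $\delta=0$, so (1) holds for a sufficiently small $\delta>0$.

We have $\varphi(u)\ge u+1/2$, with equality for $u\ge0$. Hence the risk $\mathcal L_c$ satisfies, for all $x\in\mathbb R^d$ and $\theta\in\Theta$,
$$\mathcal L_c(x)-\mathcal L_c(\theta)\ge\frac{1-\nu}2\,\langle c-\bar c,\theta-x\rangle. \tag{7}$$

Draw $(\theta,c)$ and run the learner on problem $c$. Independently of this pair, with probability at least $1/2$, the sample contains no rare example. On that event, scale-freeness makes the output $x$ a function of the seed alone.

Averaging (7) over the pair then removes $x$ and leaves at least $\frac14\mathbf E\langle c-\bar c,\theta\rangle$. The quantity $(\mathcal L_c(x)-\inf_\Theta\mathcal L_c)_+$ dominates the left side of (7) and is nonnegative on the complementary event. Its expectation is therefore at least $\frac18\mathbf E\langle c-\bar c,\theta\rangle$, and the same bound holds for some fixed $c$. ∎

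*Proof of Theorem 3.* **Upper bound.** Run ADAGRAD on a box $B$ with side lengths $w_i$ and average the iterates. By (3), the regret against any point of $B$ is at most
$$\sum_iw_i\Big(2\sum_tg_{t,i}^2\Big)^{1/2}\le\operatorname{diam}(B)\Big(2\sum_t\|g_t\|^2\Big)^{1/2}.$$
By (2), the nonnegative variable $\mathcal L(\hat\theta)-\min_B\mathcal L$ has mean at most $\sqrt{2/n}\,\operatorname{diam}B$. Since $\mathcal L$ is $1$-Lipschitz,
$$\min_B\mathcal L-\inf_\Theta\mathcal L\le\sup_{\theta\in\Theta}\operatorname{dist}(\theta,B).$$
Add the two bounds and take the infimum over $B$.

**Lower bound.** Passing to a finite $\delta$-net inside $\Theta$ does not increase $\mathcal R_n$ and lowers $\Phi_n$ by at most $\delta$. We may therefore assume that $\Theta$ is finite and, after a translation, that $0\in\Theta$. Write $\Phi=\Phi_n(\Theta)$ and $\Delta=\operatorname{diam}\Theta$. We may assume $\Phi>0$, which implies $\Delta>0$.

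Let
$$C=\{r\in\mathbb R^d:\ r\ge0,\ \|r\|\le\sqrt n\,\Phi/4\}.$$
For $r\in C$, the box $[-r,r]$ has diameter at most $\sqrt n\,\Phi/2$. The definition of $\Phi$ then forces
$$\max_{\theta\in\Theta}\|(|\theta|-r)_+\|\ge\Phi/2.$$
Each of these distances is convex and continuous in $r$. By the minimax theorem, there is a distribution on $\Theta$ with $\mathbf E\|(|\theta|-r)_+\|\ge\Phi/2$ for all $r\in C$.

Next, use $\|y_+\|=\max\{\langle c,y\rangle:c\ge0,\ \|c\|\le1\}$. A second, bilinear application of the minimax theorem yields vectors $c=c(\theta)\ge0$ of norm at most one such that
$$\mathbf E\langle c,|\theta|-r\rangle\ge\Phi/2\quad\text{for all }r\in C.$$
Maximizing $\langle\mathbf Ec,r\rangle$ over $C$ gives
$$a:=\mathbf E\langle c,|\theta|\rangle\ge\frac\Phi2+\frac{\sqrt n\,\Phi}4\,\|\mathbf Ec\|.$$
In particular $\mathbf Ec\ne0$. The number $t=\min\{1,(\sqrt n\|\mathbf Ec\|)^{-1}\}$ satisfies $ta\ge\Phi/4$.

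Define $c^+_i=c_i\mathbf 1\{\theta_i>0\}$ and $c^-_i=-c_i\mathbf 1\{\theta_i<0\}$. Then
$$\langle c^+,\theta\rangle+\langle c^-,\theta\rangle=\langle c,|\theta|\rangle,$$
so one of the two, say $c'$, has $\mathbf E\langle c',\theta\rangle\ge a/2$. It takes values in a single orthant, and $\|\mathbf Ec'\|\le\|\mathbf Ec\|$.

Apply Lemma 3 to the pair that equals $(\theta,c')$ with probability $t$ and $(0,0)$ otherwise. The mean of its first component has norm at most $\Delta$, and that of its second has norm at most $n^{-1/2}$. Therefore
$$8\,\mathcal R_n(\Theta)\ge\frac{ta}2-\frac\Delta{\sqrt n}\ge\frac\Phi8-\frac\Delta{\sqrt n}. \tag{8}$$

Finally, take $\theta',\theta''\in\Theta$ at distance $\Delta$. Apply Lemma 3 to the pair that is uniform on
$$\Big(\theta',\ \frac{\theta'-\theta''}{\Delta\sqrt n}\Big)\quad\text{and}\quad(\theta'',0).$$
This gives $32\,\mathcal R_n(\Theta)\ge\Delta/\sqrt n$. Adding it to (8) yields $40\,\mathcal R_n(\Theta)\ge\Phi/8$. ∎

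### A.5 Generalization of M-SVAG

Write $b_t=1-\beta_t=8/(t+7)$ and $u_t=\gamma_t\odot m_t$, and set $w_0=u_0=0$. We need two properties of the variance estimate.

**Lemma 4.** *For all $t\ge1$, we have $w_t\ge\beta_t^2w_{t-1}\ge0$ and $\mathbf E\|w_t\|_1\le16/t$.*

*Proof.* We first show that $\rho_{t-1}\le b_t$ for $t\ge4$. Direct computation gives $\rho_2=65/81$ and $\rho_3<0.68<b_4$. If $\rho_{t-1}\le b_t$ for some $t\ge4$, then
$$\rho_t\le\beta_t^2b_t+b_t^2=b_t(1-b_t\beta_t)\le b_t\Big(1-\frac1{t+8}\Big)=b_{t+1},$$
because $b_t\beta_t=8(t-1)/(t+7)^2\ge1/(t+7)$.

Since also $\rho_2\le b_2$, we have $\rho_t\le b_t$ for all $t\ge2$. For these $t$,
$$\kappa_t:=\frac{\rho_t}{1-\rho_t}\le\frac8{t-1}\le\frac{16}t.$$
Together with $0\le v_t-m_t^2\le v_t$ and $\mathbf E\|v_t\|_1\le1$, this proves the second claim.

The first claim is immediate for $t\le2$. For $t\ge3$, the identity
$$v_t-m_t^2=\beta_t(v_{t-1}-m_{t-1}^2)+\beta_tb_t(g_t-m_{t-1})^2$$
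reduces it to $\kappa_t\ge\beta_t\kappa_{t-1}$. With $\rho=\rho_{t-1}$, this is the nonnegativity of
$$\rho_t(1-\rho)-\beta_t\rho(1-\rho_t)=b_t\big[b_t(1-\rho)-\beta_t^2\rho(1+\rho)\big].$$
For $t=3$, the bracket exceeds $0.15-0.08>0$. For $t\ge4$, the bound $\rho\le b_t$ gives
$$\beta_t^2\rho(1+\rho)\le b_t\beta_t(1-b_t^2)\le b_t(1-\rho).\qquad∎$$

The update $u_t$ is the gradient, with respect to $m$, of the kinetic energy
$$H(m,w)=\sum_i\int_0^{m_i}\frac{a^3}{a^2+w_i}\,da,\qquad w\ge0,$$
evaluated at $(m_t,w_t)$.

**Lemma 5.** *The function $H$ is nonnegative and nonincreasing in each $w_i$, and $H(\beta m,\beta^2w)=\beta^2H(m,w)$ for $\beta\ge0$. Its gradient $u=m^3/(m^2+w)$ is $\frac98$-Lipschitz in $m$. Moreover,*
$$\|u\|^2\le\langle m,u\rangle\le4H,\qquad\|m\|^2\le4H+\|w\|_1,\qquad\|m-u\|^2\le\tfrac14\|w\|_1 .$$

*Proof.* It suffices to treat one coordinate. The case $w=0$ and the first sentence follow directly from the definition.

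Let $w>0$ and $\gamma=m^2/(m^2+w)\in[0,1]$, so that $u=\gamma m$. Then $\partial u/\partial m=3\gamma-2\gamma^2\in[0,9/8]$. Bounding the denominator in the integral by $m^2+w$ gives $H\ge mu/4\ge u^2/4$. Finally,
$$m^2-mu=\gamma w\le w,\qquad|m-u|=\frac{|m|\,w}{m^2+w}\le\frac{\sqrt w}2.\qquad∎$$

*Proof of Theorem 4.* Define
$$H_t=H(m_t,w_t),\quad k_t=\mathbf E[H_t],\quad e_t=\mathbf E[\mathcal L(\theta_t)-\mathcal L_*],\quad y_t=\theta_t-\theta_*,\quad Y_t=(\mathbf E\|y_t\|^2)^{1/2}.$$
All these expectations are finite by (1). Fix $N\le n$. The sums below run over $t=1,\dots,N$.

**An energy inequality.** By Lemmas 4 and 5,
$$H_t\le H(\beta_tm_{t-1}+b_tg_t,\ \beta_t^2w_{t-1})\le\beta_t^2H_{t-1}+b_t\beta_t\langle g_t,u_{t-1}\rangle+b_t^2\|g_t\|^2.$$
For $t\ge2$, both $\theta_t$ and $u_{t-1}$ are determined before $z_t$ is drawn. Convexity therefore gives
$$\alpha\,\mathbf E\langle g_t,u_{t-1}\rangle=\mathbf E\langle g_t,\theta_{t-1}-\theta_t\rangle\le e_{t-1}-e_t.$$
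Taking expectations in the bound on $H_t$ and multiplying by $\alpha(t+7)^2$, we obtain
$$\alpha(t+7)^2k_t\le\alpha(t-1)^2k_{t-1}+8(t-1)(e_{t-1}-e_t)+64\alpha,$$
where the terms with a factor $t-1$ are absent for $t=1$. Summation yields
$$8Ne_N+\alpha N^2k_N+\alpha\sum(14t+49)k_t\le8\sum e_t+64\alpha N. \tag{9}$$

**A distance inequality.** Convexity also gives $e_t\le\mathbf E\langle g_t,y_t\rangle$. We have $8g_t=(t+7)m_t-(t-1)m_{t-1}$ and $y_t-y_{t+1}=\alpha u_t$. Summation by parts gives
$$8\sum\langle g_t,y_t\rangle=7\sum\langle u_t,y_t\rangle+7\sum\langle m_t-u_t,y_t\rangle+\alpha\sum t\langle m_t,u_t\rangle+N\langle m_N,y_{N+1}\rangle.$$
We bound the four terms with Lemmas 4 and 5. The first bound below comes from expanding $\|y_{t+1}\|^2$ and using $Y_1\le1$. The second uses Cauchy–Schwarz, and the last uses Young's inequality.
$$\begin{aligned}
\mathbf E\sum\langle u_t,y_t\rangle&\le\frac{1-Y_{N+1}^2}{2\alpha}+2\alpha\sum k_t,\\
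\mathbf E\sum\langle m_t-u_t,y_t\rangle&\le\sum\frac{2Y_t}{\sqrt t}\le4\sqrt N\max_{t\le N}Y_t,\\
\mathbf E\sum t\langle m_t,u_t\rangle&\le4\sum tk_t,\\
N\,\mathbf E\langle m_N,y_{N+1}\rangle&\le\frac{\alpha N^2}4\,\mathbf E\|m_N\|^2+\frac{Y_{N+1}^2}\alpha\le\alpha N^2k_N+4\alpha N+\frac{Y_{N+1}^2}\alpha.
\end{aligned}$$
Consequently,
$$8\sum e_t\le\frac{7-5Y_{N+1}^2}{2\alpha}+\alpha\sum(4t+14)k_t+\alpha N^2k_N+4\alpha N+28\sqrt N\max_{t\le N}Y_t. \tag{10}$$

**Combining the two.** Insert (10) into (9). The terms in $k_t$ on the right are dominated by those on the left. After multiplication by $\alpha$,
$$8\alpha Ne_N+\tfrac52Y_{N+1}^2\le\tfrac72+68\alpha^2N+28\alpha\sqrt N\max_{t\le N}Y_t.$$
Recall that $\alpha\sqrt N\le1/10$. If $Y_t\le2$ for all $t\le N$, the right side is at most $3.5+0.68+5.6<10$, and hence $Y_{N+1}\le2$. Since $Y_1\le1$, induction shows that this holds for every $N\le n$. Taking $N=n$ gives
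$$e_n\le\frac{10}{8\alpha n}<\frac{13}{\sqrt n}.\qquad∎$$
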